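# Three outsourcing price indices can force exponential exact semidefinite reformulations in robust network design

Claude

*Autonomous unpublished manuscript*

When outsourcing prices and demands are both uncertain, robust network design contains a constraint that is quadratic in the uncertain parameters. Pessoa and Poss reformulate it as a small semidefinite program for ellipsoidal uncertainty, and use cutting planes for other sets. We prove that compact reformulations can fail to exist even when cuts are easy to find. Our instances have one fixed tariff, three price indices and $n$ demand factors shared by $8n+21$ commodities. Under box uncertainty, the cost constraint can be separated in polynomial time, yet its smallest exact semidefinite reformulation has size $\Theta(2^n)$. Under budgeted uncertainty with an integer budget $4\le\kappa\le n/2$, separation is again polynomial and the smallest size is $(n/\kappa)^{\Theta(\kappa)}$. The lower bounds allow arbitrary auxiliary variables and matrix inequalities of any order, and they use no complexity assumption. They do not concern approximate reformulations.

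*Key words:* Robust optimization; Network design; Uncertain recourse cost; Extended formulations; Semidefinite programming

## 1. Introduction

An operator who expands a network can either carry traffic or pay another carrier to do so. Pessoa and Poss (2015) observed that the price of this outsourcing is uncertain and correlated with demand. In their model, all prices are proportional to one uncertain index, and the outsourcing bill is a product of two affine functions of the uncertainty. They showed that the resulting constraint can be separated in polynomial time. They also proved that the problem is strongly co$\mathcal{NP}$-hard over general polytopes when each commodity has its own price.

Their paper compares the two usual ways to handle a robust constraint: generating scenarios, and replacing the constraint by a compact conic system. For the second they rely on the S-lemma reformulation of Ben-Tal et al. (2002), which accepts arbitrary affine prices but requires an ellipsoid to be exact. We ask how far that reformulation can be extended to the other uncertainty sets of their paper. The question is most interesting when there are few price indices. Separation over boxes and budgeted sets is then polynomial, so computational hardness is no obstacle to a compact reformulation.

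Two lines of work bear on this question. The first concerns the existence of semidefinite reformulations. Anstreicher and Burer (2010) obtain them for quadratic functions on polytopes of dimension at most three. For sparse quadratic programs over a box, Dey and Khajavirad (2025) and Khajavirad (2026) give exact formulations when the variables with positive square terms form small components. These formulations can have exponential size. On the negative side, Scheiderer (2018) found convex semialgebraic sets with no semidefinite reformulation. Bodirsky et al. (2022) proved that the copositive cone of order five is such a set.

The second line concerns size. Fawzi and Parrilo (2013) proved exponential bounds for the cut polytope when the matrix inequalities have fixed order, and Lee et al. (2015) proved superpolynomial bounds without that restriction. A recent preprint (arXiv:2612.35578) obtains bounds exponential in the dimension for stable set and knapsack polytopes. Among polynomially solvable problems, OpenAI (2026) proves a bound $2^{\Omega(\sqrt D)}$ for the perfect matching polytope with $D$ edge variables. The sets studied here also have polynomial separation, and on the box their bound is exponential in the dimension itself. They are not polytopes, and our proof depends on their curvature.

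Our contributions are the following.

- For explicit instances with three price indices and one fixed tariff, we determine the size of the smallest exact semidefinite reformulation of the cost constraint. It is $\Theta(2^n)$ for the box, and $(n/\kappa)^{\Theta(\kappa)}$ for the budgeted set with integer $4\le\kappa\le n/2$. Separation is polynomial in both cases.
- When the indices range over a cube and the demand factors range independently over any 0/1 polytope, the size is at least the number of vertices of that polytope. Enumerating the vertices is therefore optimal up to a constant factor, apart from the bounds on the variables.
- We deduce a lower bound $2^n$ for the convex hull of a box-constrained quadratic program in which three variables interact with $n$ others.

The closest earlier work is that of Bodirsky et al. (2022). They characterize the existence of a reformulation, for cones of nonnegative polynomials with given support, by sums of squares with fractional exponents. They then apply this to the Horn form in five variables. We prove a version of their necessary condition that keeps track of size. We then imitate one variable of the Horn form by binary demand factors with rapidly growing weights. The resulting constraint has a finite reformulation, but every binary scenario contributes to its size.

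Section 2 states the model. Section 3 constructs reformulations, and Section 4 treats separation. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Mathematical formulation

Consider a directed graph with arc set $A$, unit capacity costs $c_a\ge0$, existing capacities $x^0_a\ge 0$ and a set $K$ of commodities. The uncertain vector is $\xi=(t,z)$, where $t\in\mathbb R^p$ lists the *price indices* and $z\in\mathbb R^n$ the *demand factors*. It ranges over a compact convex set $\Xi\subseteq[-1,1]^{p+n}$. Commodity $k$ has an affine price $\rho^k(t)$ and an affine demand $d^k(\xi)$, and $g^k$ is its outsourced fraction. The problem of Pessoa and Poss (2015, Section 5) reads

$$
\begin{array}{llll}
(RND)\quad\min & \sum_{a\in A}c_ax_a+\theta\\
\text{s.t.} & \theta\ge\sum_{k\in K}\rho^k(t)\,d^k(\xi)\,g^k & \xi\in\Xi & (1)\\
& \sum_{k\in K}d^k(\xi)f^k_a\le x^0_a+x_a & a\in A,\ \xi\in\Xi & (2)\\
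& f^k\text{ is a flow of value }1-g^k\text{ for commodity }k & k\in K\\
& f,x\ge0,\quad g\in[0,1]^K.
\end{array}
$$

Besides the box $\Xi^{box}=[-1,1]^{p+n}$, we use two sets from their paper:

$$
\Xi^{bud}=\{\xi\in\Xi^{box}:\|\xi\|_1\le\kappa\},\qquad
\Xi^{int}=\{\xi\in\Xi^{box}:\|\xi\|_2\le\kappa_2\}.
$$

The budget $\kappa$ is always a positive integer. Duality handles (2) for these sets, so we concentrate on

$$
Y=\{(g,\theta)\in[0,1]^K\times\mathbb R:\ (1)\text{ holds}\}.
$$

A *reformulation* of a convex set $Y$ is a description

$$
Y=\{y:\ \exists w\text{ with }(y,w)\in L\text{ and }M_i(y,w)\succeq0,\ i=1,\dots,N\},\tag{3}
$$

where $L$ is an affine subspace and $M_i$ is an affine map into the symmetric matrices of order $m_i$. Its *size* is $\sum_im_i$. We write $\operatorname{sxc}(Y)$ for the least size, which is infinite if no reformulation exists. Linear and second-order cone constraints are special cases of these linear matrix inequalities (LMIs).

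**The instances.** Instance $I(p,n)$ has one commodity for each pair of a price and a demand with

$$
\rho\in\{1\}\cup\{1+t_i/2:\ i\le p\},\qquad
d\in\{1\pm t_i/2:\ i\le p\}\cup\{1\pm z_j/2:\ j\le n\}.
$$

We omit the $p$ pairs $(1+t_i/2,\,1+t_i/2)$, so that no demand increases with its own price. All prices and demands lie in $[1/2,3/2]$, and $I(3,n)$ has $8n+21$ commodities. The graph plays no role and may be a single arc.

Let $\mathcal F$ be the set of polynomials of degree at most two in $(t,z)$ that are affine in $z$ for fixed $t$ and have a nonnegative coefficient on each $t_i^2$. Let $\mathcal F_+(\Xi)$ consist of its members that are nonnegative on $\Xi$. We call a convex set $Y$ *complete for* $\Xi$ if there is an affine map $y\mapsto F_y$ into the polynomials of degree at most two such that

- $F_y\ge0$ on $\Xi$ for every $y\in Y$, and
- every member of $\mathcal F_+(\Xi)$ is a positive multiple of $F_y$ for some $y\in Y$.

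**Lemma 1.** *For $I(p,n)$ and any $\Xi$, the set $Y$ is complete for $\Xi$.*

*Proof.* Take $F_y=\theta-\sum_k\rho^kd^kg^k$, and let $F\in\mathcal F_+(\Xi)$. For the commodities with an indexed price, the quadratic parts of $-\rho^kd^k$ are $t_i^2/4$, $\pm t_it_l/4$ with $i\ne l$, and $\pm t_iz_j/4$. Nonnegative values of $g^k$ therefore reproduce the quadratic part of $F$. The commodities with price 1 then adjust the linear part, and $\theta$ adjusts the constant. Dividing $(g,\theta)$ by a large number gives a point of $Y$. □

Our lower bounds use only completeness. They therefore also hold for the whole feasible set of $(RND)$ on the single-arc instance, which projects onto $Y$.

In $I(p,n)$ several commodities share each demand factor, whereas the main model of Pessoa and Poss has one factor per commodity. Sharing is unnecessary under affine decision rules, where $d^k(\xi)g^k$ in (1) becomes an affine function $h^k$ chosen subject to $0\le h^k\le d^k$ on $\Xi$. Suppose that the demands are positive on $\Xi$ and that each of the $p+1$ prices above is used. The indexed commodities reproduce the quadratic part of $F$, and a commodity with price 1 corrects the linear part. Large constant terms make each $h^k$ nonnegative, and a final scaling gives $h^k\le d^k$. The resulting set of pairs $(h,\theta)$ is thus complete as well.

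## 3. Conic reformulation

This section gives two upper bounds, both obtained with known techniques.

### 3.1 A common price

In the main model of Pessoa and Poss, one LMI of order two removes the quadratic dependence, whatever the uncertainty set. The argument treats a constraint that is concave in the uncertainty, in the spirit of Ben-Tal et al. (2015).

**Proposition 1.** *Let $\rho^k=\bar r^k\,r$, where $\bar r^k>0$ and the affine function $r$ is positive on $\Xi$. Suppose that the demands are nonnegative on $\Xi$, and put $D_g=\sum_k\bar r^kd^kg^k$. For $g\ge0$, constraint (1) holds if and only if there are $\gamma,\delta\in\mathbb R$ with*

$$
\begin{pmatrix}\gamma&\delta\\ \delta&\theta\end{pmatrix}\succeq0,\qquad D_g(\xi)+\gamma\, r(\xi)\le2\delta\quad\text{for all }\xi\in\Xi .
$$

*Proof.* These conditions give $rD_g\le2\delta r-\gamma r^2\le\theta$. Conversely, (1) implies that $\theta\ge0$ and that the concave function $D_g-\theta/r$ is nonpositive on $\Xi$. Let $\xi^*$ maximize it, and put $r_*=r(\xi^*)$. Then $\xi^*$ also maximizes its linearization $D_g+\theta r/r_*^2-2\theta/r_*$, with the same value. Take $\gamma=\theta/r_*^2$ and $\delta=\theta/r_*$. □

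The remaining robust constraint is linear in $\xi$ and is dualized like (2).

### 3.2 Three price indices

We next use the triangulation idea of Anstreicher and Burer (2010).

**Proposition 2.** *Consider any instance with $p=3$.*

1. *If $\Xi=[-1,1]^3\times\operatorname{conv}(Z)$ with $Z$ finite, then $\operatorname{sxc}(Y)\le60|Z|+2|K|$.*
2. *If $\Xi$ is a polytope with $\nu$ vertices, then $\operatorname{sxc}(Y)\le10\nu^4+2|K|$.*

*Proof.* A quadratic function is nonnegative on the convex hull of four points exactly when its homogenized expression in the four convex weights is a copositive form. A matrix of order four is copositive exactly when it is the sum of a positive semidefinite matrix and a symmetric nonnegative matrix (Diananda, 1962). The latter can be taken with zero diagonal. The condition thus needs one LMI of order four and six linear inequalities, for a size of 10.

The slack of (1) is affine in $z$ for fixed $t$. In case 1, it suffices to impose (1) on $[-1,1]^3\times\{z\}$ for $z\in Z$, and a cube is a union of six tetrahedra. In case 2, the slack attains its minimum at a vertex of some slice $\Xi\cap\{t=t^*\}$. Such a point lies in a face of $\Xi$ of dimension at most three, hence in the convex hull of four vertices. The bounds on $g$ add $2|K|$. □

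## 4. Decomposition

A cutting plane algorithm needs a scenario that maximizes the right-hand side of (1). With few indices, one can be found through a hyperplane arrangement, a standard tool for quadratic problems of fixed rank (Allemand et al., 2001).

**Theorem 1.** *Fix $p$, and let $\Xi$ be $\Xi^{box}$ or $\Xi^{bud}$. A function $C(t)+\sum_j\ell_j(t)z_j$, with $C$ quadratic, each $\ell_j$ affine and all coefficients rational, can be maximized exactly over $\Xi$ in polynomial time. In particular, (1) can be separated in polynomial time.*

*Proof.* The box is the case $\kappa=p+n$. Cut the polytope $\{t\in[-1,1]^p:\|t\|_1\le\kappa\}$ by the hyperplanes defined by

$$
t_i=0,\qquad \ell_j=0,\qquad \ell_j=\pm\ell_l,\qquad \textstyle\sum_i\pm t_i\in\{0,\dots,p\}.
$$

This gives $O(n^{2p})$ closed full-dimensional cells, computable in polynomial time. On each cell, the signs of the $\ell_j$ and the order of the $|\ell_j|$ are fixed. The remaining budget $\kappa-\|t\|_1$ is affine there and stays in an interval $[h,h+1]$ with $h$ a nonnegative integer.

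An optimal $z$ spends one unit, with the sign of $\ell_j$, on each of the $\min\{h,n\}$ largest $|\ell_j|$. It spends the rest of the budget on the next one, if there is one. This $z$ is affine in $t$ on the cell.

It remains to maximize a quadratic function over a polytope of fixed dimension. A maximizer lying in a face of least dimension is the unique stationary point on the affine hull of that face. Enumerating the faces and solving linear systems therefore finds it. □

As in Pessoa and Poss (2015, Section 4.4), the ellipsoid method (Grötschel et al., 1993) then solves $(RND)$ to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

## 5. Lower bounds on the size of reformulations

Our main result is the following.

**Theorem 2.** *Let $Y$ be the set defined by the cost constraint of $I(3,n)$.*

1. *If $\Xi=[-1,1]^3\times\operatorname{conv}(Z)$, where $Z$ is a nonempty subset of $\{0,1\}^n$ or of $\{-1,1\}^n$, then*
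$$|Z|\le\operatorname{sxc}(Y)\le60|Z|+2|K|.$$
*In particular, $\operatorname{sxc}(Y)=\Theta(2^n)$ for $\Xi^{box}$.*
2. *If $\Xi=\Xi^{bud}$ with integer $4\le\kappa\le n/2$, then $\operatorname{sxc}(Y)\ge\binom{n-1}{\kappa-3}$ and $\operatorname{sxc}(Y)=(n/\kappa)^{\Theta(\kappa)}$.*
3. *If $\Xi=\Xi^{int}$ with $4\le\kappa_2^2\le n+3$, then $\operatorname{sxc}(Y)\ge2^{\lfloor\kappa_2^2\rfloor-3}$.*

*The lower bounds hold for every convex set that is complete for $\Xi$, even if LMIs of order at most three are not counted.*

For example, the hose polytope with $m$ sources, $m$ sinks and unit bounds is a 0/1 polytope with at least $m!$ vertices. If the demand factors range over it, part 1 gives the lower bound $m!$.

Section 5.1 places the three cases in a common setting. Section 5.2 turns a reformulation into sums of squares drawn from spaces of small dimension. Section 5.3 gives two quadratic functions whose sums of squares are incompatible, and Section 5.4 uses them to bound the dimensions from below.

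### 5.1 Corners of the uncertainty set

We work near the point where all indices are lowest, in the coordinates $\tau=t+\mathbf 1$. Call a polynomial $G(\tau,\zeta)$ *admissible* if it belongs to $\mathcal F$ in the variables $(\tau,\zeta)\in\mathbb R^p\times\mathbb R^m$ and is nonnegative on $\mathbb R^p_+\times[0,1]^m$. Rescaling the coordinates of $\tau$ by positive numbers preserves admissibility.

Let $Z\subseteq\{0,1\}^m$ be nonempty, and put $J=(0,1/p)^p$. We say that $\Xi$ has a *corner over* $Z$ if there is a map $\pi:J\times Z\to\Xi$, affine in $\tau$, such that every admissible $G$ equals $F\circ\pi$ on $J\times Z$ for some $F\in\mathcal F_+(\Xi)$.

**Lemma 2.** *The following sets have corners.*

1. *For nonempty $Z\subseteq\{0,1\}^n$, the sets $[-1,1]^p\times\operatorname{conv}(Z)$ and $[-1,1]^p\times\operatorname{conv}(2Z-\mathbf 1)$ have a corner over $Z$.*
2. *For $p\le\kappa\le n$, the set $\Xi^{bud}$ has a corner over $\{\zeta\in\{0,1\}^{n-1}:\sum_j\zeta_j=\kappa-p\}$.*
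3. *If $m=\lfloor\kappa_2^2\rfloor-p$ lies between $1$ and $n$, then $\Xi^{int}$ has a corner over $\{0,1\}^m$.*

*Proof.* In case 1 take $\pi=(\tau-\mathbf 1,\zeta)$ or $\pi=(\tau-\mathbf 1,2\zeta-\mathbf 1)$. In case 3 take $\pi=(\tau-\mathbf 1,2\zeta-\mathbf 1,0)$. In both cases, $F$ is $G$ after the affine change of variables.

In case 2 take $\pi=(\tau-\mathbf 1,\zeta,\sum_i\tau_i)$, which lies in the box and has 1-norm $\kappa$. The affine function $\Delta=\kappa+\sum_it_i-\sum_jz_j$ vanishes on the image of $\pi$. On $\Xi^{bud}$ it satisfies

$$
\Delta\ge\textstyle\sum_j(|z_j|-z_j)=2\|z-z^+\|_1,
$$

where $z^+$ is the positive part of $z$. The function $G(t+\mathbf 1,z_1,\dots,z_{n-1})$ is Lipschitz on the box and is nonnegative there when $z\ge0$. Adding a large multiple of $\Delta$ to it gives the required $F$. □

### 5.2 From reformulations to sums of squares

We use three standard facts of semialgebraic geometry (Bochnak et al., 1998; van den Dries, 1998):

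- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open box is continuous outside the zero set of a nonzero polynomial.
- The graph of such a function lies in the zero set of a nonzero polynomial.

The next lemma is a vector-valued form of the factorization of Gouveia et al. (2013). Choosing the factors semialgebraically follows Scheiderer (2018) and Fawzi (2021). We set $m_0=1$.

**Lemma 3.** *Let $Y$ be complete for a set $\Xi$ with a corner over $Z$, and let (3) be a reformulation of $Y$. There are linear spaces $V_0,\dots,V_N$, where $V_i$ consists of semialgebraic maps $J\times Z\to\mathbb R^{m_i}$ and $\dim V_i\le m_i$, such that every admissible $G$ is, on $J\times Z$, a finite sum of terms $\|\varphi\|^2$ with $\varphi\in V_0\cup\dots\cup V_N$.*

*Proof.* Let $S$ be the set of feasible pairs $(y,w)$, and replace $L$ by the affine hull of $S$. The kernel of $M_i$ at a relative interior point of $S$ is contained in its kernel at every point of $S$, hence at every point of $L$. Restricting each $M_i$ to the orthogonal complement of this kernel makes the system strictly feasible and does not increase the orders.

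For fixed $(\tau,\zeta)$, the affine function $(y,w)\mapsto F_y(\pi(\tau,\zeta))$ is nonnegative on $S$. Strong conic duality gives a scalar $B_0\ge0$ and matrices $B_i\succeq0$ with

$$
F_y(\pi(\tau,\zeta))=B_0(\tau,\zeta)+\sum_{i=1}^N\langle M_i(y,w),B_i(\tau,\zeta)\rangle\qquad\text{for all }(y,w)\in L.\tag{4}
$$

We select the $B_i$ semialgebraically, and let $V_i$ consist of the maps $B_i^{1/2}e$ with $e$ a constant vector. For $(y,w)\in S$, write $M_i(y,w)=\sum_le_le_l^T$. Then $\langle M_i,B_i\rangle=\sum_l\|B_i^{1/2}e_l\|^2$. Finally, each admissible $G$ is a positive multiple of some $F_y\circ\pi$ with $y\in Y$. □

We now approach the corner at incommensurable rates. Fix positive numbers $\omega_1,\dots,\omega_p$ that are linearly independent over $\mathbb Q$, and define

$$
T=[1,2]^p,\qquad s*\tau=(s^{\omega_1}\tau_1,\dots,s^{\omega_p}\tau_p),\qquad \Omega_\sigma=\{s*\tau:\ 0<s\le\sigma,\ \tau\in T\}.
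$$

The sets $\Omega_\sigma$ are connected and nested, and they lie in $J$ for small $\sigma$. We write $\tau^\alpha=\prod_i\tau_i^{\alpha_i}$.

**Lemma 4.** *Let $\varphi:J\to\mathbb R$ be semialgebraic. Either $\varphi$ vanishes on some $\Omega_\sigma$, or there are $\alpha\in\mathbb Q^p$ and $c\ne0$ such that $s^{-\omega\cdot\alpha}\varphi(s*\tau)\to c\,\tau^\alpha$ as $s\to0$, for every $\tau\in T$.*

*Proof.* For a nonzero $\gamma\in\mathbb Q^p$ we have $\omega\cdot\gamma\neq0$. Hence $\eta^\gamma$ tends to $0$ or to $\infty$, uniformly for $\eta\in\Omega_\sigma$, as $\sigma\to0$. Every nonzero polynomial is therefore asymptotic to one of its terms, and has no zero in $\Omega_\sigma$ for small $\sigma$. It follows that $\varphi$ is continuous on such an $\Omega_\sigma$. It also satisfies an equation

$$
\sum_jP_j(\eta)\varphi(\eta)^j=0,\qquad P_j(\eta)=c_j\eta^{\gamma_j}(1+o(1)),\quad c_j\ne0,
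$$

where $j$ runs over a finite nonempty set.

Take any sequence of points $\eta\in\Omega_\sigma$ with $\sigma\to0$ and $\varphi(\eta)\ne0$. Pass to a subsequence on which the same index $j$ maximizes $|c_j\eta^{\gamma_j}\varphi^j|$ and all the ratios $c_h\eta^{\gamma_h}\varphi^h/(c_j\eta^{\gamma_j}\varphi^j)$ converge. Their limits sum to zero, so some index $l\ne j$ has a nonzero limit. Put $\alpha=(\gamma_j-\gamma_l)/(l-j)$. On a further subsequence, $\varphi/\eta^\alpha$ converges to some $c\ne0$. The ratio of index $h$ equals

$$
(c_h/c_j)\,(\varphi/\eta^\alpha)^{h-j}\,\eta^{\gamma_h+h\alpha-\gamma_j-j\alpha}.
$$

Being bounded, it tends to zero unless $\gamma_h+h\alpha=\gamma_j+j\alpha$. Thus $c$ is a root of the nonzero polynomial $\sum_hc_hX^h$, summed over the indices that satisfy this equality. In particular, $(\alpha,c)$ belongs to a finite set $\Pi$ that does not depend on the sequence.

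Consequently, for each $\varepsilon>0$ and all small $\sigma$, every $\eta\in\Omega_\sigma$ satisfies either $\varphi(\eta)=0$ or $|\varphi(\eta)/(c\eta^\alpha)-1|\le\varepsilon$ for some $(\alpha,c)\in\Pi$. When $\varepsilon$ and $\sigma$ are small, these alternatives define finitely many disjoint closed subsets of $\Omega_\sigma$. By connectedness, one alternative holds throughout. Since the sets $\Omega_\sigma$ are nested, it is the same one for all small $\varepsilon$. □

The next result is the quantitative counterpart of the necessary condition of Bodirsky et al. (2022, Theorem 3.15).

**Proposition 3.** *Under the assumptions of Lemma 3, there are a finite set $E\subset\mathbb Q^p$ and linear spaces $U_{i,\alpha}$ of maps $Z\to\mathbb R^{m_i}$, with*

$$
\sum_{\alpha\in E}\dim U_{i,\alpha}\le m_i\qquad(i=0,\dots,N),\tag{5}
$$

*such that every admissible $G$ can be written, for all $\tau>0$ and $\zeta\in Z$, as*

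$$
G(\tau,\zeta)=\sum_{i=0}^N\sum_{l=1}^{m_i}\Big\|\sum_{\alpha\in E}\tau^\alpha\,u_{i,l,\alpha}(\zeta)\Big\|^2,\qquad u_{i,l,\alpha}\in U_{i,\alpha}.\tag{6}
$$

*Proof.* Call $\varphi\in V_i$ *negligible* if it vanishes on $\Omega_\sigma\times Z$ for some $\sigma$. Negligible maps form finite-dimensional spaces, so one $\sigma$ serves for all of them. For any other $\varphi$, apply Lemma 4 to each coordinate and each $\zeta$, and keep the exponent $\alpha$ with the least $\omega\cdot\alpha$. This gives a nonzero *leading term*

$$
\tau^\alpha u(\zeta)=\lim_{s\to0}s^{-\omega\cdot\alpha}\varphi(s*\tau,\zeta)\qquad\text{on }T\times Z.
$$

Maps with linearly independent leading terms are linearly independent, as one sees from the terms of least $\omega\cdot\alpha$ in a vanishing combination. Choose a largest family $(\varphi_{ih})_h$ in $V_i$ whose leading terms $\tau^{\alpha_{ih}}\bar u_{ih}$ are independent. It has at most $m_i$ members. Let $E$ collect the exponents $\alpha_{ih}$, and put

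$$
U_{i,\alpha}=\operatorname{span}\{\bar u_{ih}:\alpha_{ih}=\alpha\}.
$$

Then (5) holds.

By maximality, the leading term of any non-negligible $\varphi\in V_i$ is a combination of chosen leading terms with the same exponent. Subtracting the corresponding combination of the $\varphi_{ih}$ either leaves a negligible map or increases $\omega\cdot\alpha$. Only exponents in $E$ can occur, so this process stops. Hence the $\varphi_{ih}$ span $V_i$ modulo negligible maps.

Now let $G$ be admissible, and let $s>0$ be small. Apply Lemma 3 to the admissible polynomial $(\eta,\zeta)\mapsto G(s^{-1}*\eta,\zeta)$, and evaluate at $\eta=s*\tau$ with $\tau\in T$. We obtain matrices $\Gamma^s_i\succeq0$ such that, on $T\times Z$,

$$
G=\sum_i\sum_{h,h'}(\Gamma^s_i)_{hh'}\,\langle\psi^s_{ih},\psi^s_{ih'}\rangle,\qquad
\psi^s_{ih}(\tau,\zeta)=s^{-\omega\cdot\alpha_{ih}}\varphi_{ih}(s*\tau,\zeta).
$$

Choose a finite subset of $T\times Z$ on which, for each $i$, the chosen leading terms remain independent. Summing the identity over this subset shows that $\sum_i\langle\Gamma^s_i,\Psi^s_i\rangle$ does not depend on $s$, where $\Psi^s_i$ is the Gram matrix of the $\psi^s_{ih}$ on the subset. Each $\Psi^s_i$ has a positive definite limit, so the $\Gamma^s_i$ are bounded as $s\to0$.

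Pass to a convergent subsequence, and write each limit as a sum of at most $m_i$ positive semidefinite matrices of rank one. This gives (6) for $\tau\in T$, and then for all $\tau>0$ by analyticity. □

### 5.3 Two quadratic functions

Let $p=3$, and define

$$
Q=(\tau_1-\tau_2)^2+\tau_3^2+2\tau_3(\tau_1+\tau_2),\qquad L_\pm=\tau_3\pm(\tau_1-\tau_2),\qquad H_\pm=Q-2L_\pm+1.
$$

Expanding gives

$$
Q=L_+^2+4\tau_2\tau_3=L_-^2+4\tau_1\tau_3,\tag{7}
$$

so $|L_\pm|\le\sqrt Q$ on $\mathbb R^3_+$. In a sum $\sum_\alpha\tau^\alpha u_\alpha$, we write $u_0,u_1,u_2,u_3$ for the coefficients of $1,\tau_1,\tau_2,\tau_3$, and we index the spaces $U_{i,\alpha}$ in the same way.

The proof below adapts the argument of Powers and Reznick (2021) for the Horn form, as presented by Bodirsky et al. (2022, Example 3.4).

**Lemma 5.** *Let $E\subset\mathbb Q^3$ be finite, and let $u_\alpha$, $\alpha\in E$, be vectors of a Euclidean space.*

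1. *If $\|\sum_\alpha\tau^\alpha u_\alpha\|^2=H_+$ for all $\tau>0$, then $u_0=-u_1=u_2=-u_3$ and $\|u_0\|=1$.*
2. *If $\|\sum_\alpha\tau^\alpha u_\alpha\|^2=H_-$ for all $\tau>0$, then $u_0=u_1=-u_2=-u_3$ and $\|u_0\|=1$.*

*In particular, $\|u_1+u_3\|$ equals $2$ in the first case and $0$ in the second.*

*Proof.* Exchanging $\tau_1$ and $\tau_2$ exchanges the two statements, so we prove the first. Let $q$ be a common denominator of the exponents, and substitute $\tau_i=X_i^q$. The coordinates of $\sum_\alpha\tau^\alpha u_\alpha$ become Laurent polynomials whose squares sum to a polynomial of degree $2q$. In a sum of real squares, neither the terms of lowest degree in one variable nor the terms of highest total degree can cancel. Each coordinate is thus a polynomial of degree at most $q$.

By (7), $H_+=(1-L_+)^2+4\tau_2\tau_3$. At $X_2=0$ the squares therefore sum to $(1-X_1^q-X_3^q)^2$. The polynomial $1-X_1^q-X_3^q$ defines a smooth projective plane curve, so it is irreducible. It has infinitely many real zeros, and each restricted coordinate vanishes at all of them. By Bézout's theorem and the degree bound, each restricted coordinate is a scalar multiple of it. Hence $u_1=u_3=-u_0$.

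At $X_3=0$ the squares sum to $(1-X_1^q+X_2^q)^2$, and the same argument gives $u_2=u_0$. Finally, $\|u_0\|^2=H_+(0)=1$. □

### 5.4 Counting the scenarios

For each scenario $v$, we build an admissible polynomial that equals $H_+$ at $v$ and is close to a rescaled copy of $H_-$ at every other scenario.

**Proposition 4.** *Let $p=3$, and let $Y$ be complete for a set $\Xi$ with a corner over $Z\subseteq\{0,1\}^m$. Every reformulation (3) of $Y$ satisfies*

$$
\sum_{i:\ m_i\ge4}m_i\ \ge\ |Z|.
$$

*Proof.* Take $E$ and the spaces $U_{i,\alpha}$ from Proposition 3. They stay fixed throughout the proof. Fix $v\in Z$ and a number $R\ge2$. Put $\delta_j=\zeta_j$ if $v_j=0$, and $\delta_j=1-\zeta_j$ if $v_j=1$. With $S_j=1+R+\dots+R^j$, define the affine functions

$$
\lambda(\zeta)=1+\sum_{j=1}^mR^j\delta_j,\qquad \mu(\zeta)=1+\sum_{j=1}^m(S_j^2-S_{j-1}^2)\,\delta_j .
$$

For binary $\zeta$, the partial sums $\lambda_j=1+\sum_{l\le j}R^l\delta_l$ satisfy $\lambda_j\le S_j$. Therefore

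$$
\lambda_j^2-\lambda_{j-1}^2=\delta_jR^j(2\lambda_{j-1}+R^j)\le\delta_j(S_j^2-S_{j-1}^2),
$$

and summing gives $\lambda^2\le\mu$. If moreover $\zeta\ne v$ and $j$ is the last position where they differ, then $\lambda\ge R^j$ and $\mu\le S_j^2$. Hence, for binary $\zeta\neq v$,

$$
\lambda(\zeta)\to\infty\quad\text{and}\quad\mu(\zeta)/\lambda(\zeta)^2\to1\qquad\text{as }R\to\infty.\tag{8}
$$

Consider the polynomial

$$
G_R(\tau,\zeta)=Q(\tau)-2L_+(\tau)-2(\lambda(\zeta)-1)L_-(\tau)+\mu(\zeta),
$$

which belongs to $\mathcal F$. For $\tau\ge0$ and binary $\zeta$, the bounds $|L_\pm|\le\sqrt Q$, $\lambda\ge1$ and $\mu\ge\lambda^2$ give

$$
G_R\ge Q-2\lambda\sqrt Q+\lambda^2\ge0 .
$$

As $G_R$ is affine in $\zeta$, it is admissible. Choose a representation (6) of $G_R$, and let $u^R_\alpha(\zeta)$ be the concatenation of the vectors $u_{i,l,\alpha}(\zeta)$ over all pairs $(i,l)$. Then $G_R=\|\sum_\alpha\tau^\alpha u^R_\alpha(\zeta)\|^2$.

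At $\zeta=v$ we have $G_R=H_+$. Lemma 5 gives

$$
u^R_0(v)=-u^R_1(v)=u^R_2(v)=-u^R_3(v),\qquad\|u^R_1(v)+u^R_3(v)\|=2.\tag{9}
$$

Now let $\zeta\in Z\setminus\{v\}$, and write $\lambda=\lambda(\zeta)$, $\mu=\mu(\zeta)$ and $|\alpha|=\sum_i\alpha_i$. We have

$$
\Big\|\sum_\alpha\tau^\alpha\lambda^{|\alpha|-1}u^R_\alpha(\zeta)\Big\|^2
=\frac{G_R(\lambda\tau,\zeta)}{\lambda^2}
=Q-\frac2\lambda L_+-2\Big(1-\frac1\lambda\Big)L_-+\frac{\mu}{\lambda^2},
$$

which tends to $H_-$ by (8). The monomials $\tau^\alpha$, $\alpha\in E$, are linearly independent on some finite set of positive points. The vectors $\lambda^{|\alpha|-1}u^R_\alpha(\zeta)$ are therefore bounded, and every limit point of this tuple represents $H_-$. The factor $\lambda^{|\alpha|-1}$ equals 1 for the coefficients of $\tau_1$ and $\tau_3$. Lemma 5 thus yields

$$
u^R_1(\zeta)+u^R_3(\zeta)\to0\qquad\text{for all }\zeta\in Z\setminus\{v\}.\tag{10}
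$$

By (9) and (10), along a sequence $R\to\infty$ the map $u^R_1+u^R_3$ converges to a map on $Z$ whose support is exactly $\{v\}$. Choose a component $(i,l)$ of this limit that is nonzero, call it $\chi_v$, and assign $v$ to the index $i$. The map $\chi_v$ has support $\{v\}$. It belongs to $U_{i,1}+U_{i,3}$, because this space is closed.

For large $R$ in the sequence, (9) shows that component $(i,l)$ is nonzero in each of $u^R_0(v),\dots,u^R_3(v)$. The four spaces $U_{i,0},\dots,U_{i,3}$ are then nonzero, so $m_i\ge4$ by (5).

The maps $\chi_v$ assigned to one index $i$ have disjoint supports and are linearly independent. Their number is at most $\dim(U_{i,1}+U_{i,3})\le m_i$. Summing over $i$ proves the claim. □

*Proof of Theorem 2.* The lower bounds follow from Lemmas 1 and 2 and Proposition 4. The upper bound in part 1 is Proposition 2.

For part 2, the condition $4\le\kappa\le n/2$ gives

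$$
\binom{n-1}{\kappa-3}\ge\Big(\frac{n-1}{\kappa-3}\Big)^{\kappa-3}\ge(n/\kappa)^{\kappa/4}.
$$

The polytope $\Xi^{bud}$ has $2^\kappa\binom{n+3}{\kappa}=(n/\kappa)^{O(\kappa)}$ vertices, and $n\le(n/\kappa)^\kappa$. Proposition 2 then gives the matching upper bound. □

### 5.5 Consequences

The first consequence concerns the convex hulls studied by Dey and Khajavirad (2025) and Khajavirad (2026). Let

$$
C_n=\operatorname{conv}\big\{\big(t,\ z,\ (t_it_l)_{i<l},\ (t_iz_j)_{i,j},\ b\big):\ (t,z)\in[-1,1]^{3+n},\ b\in\mathbb R^3,\ b_i\ge t_i^2\big\}\subset\mathbb R^{4n+9}.
$$

Up to an affine change of coordinates, this is their hull for a triangle with positive square terms, joined to $n$ further nodes.

**Corollary 1.** *Linear optimization over $C_n$ takes polynomial time, and $\operatorname{sxc}(C_n)\ge2^n$.*

*Proof.* A minimization objective with a negative coefficient on some $b_i$ is unbounded, and Theorem 1 handles all other objectives. The affine functions that are nonnegative on $C_n$ form the cone $\mathcal F_+(\Xi^{box})$, which is complete for $\Xi^{box}$. The duality used for (4) turns a reformulation of $C_n$ into one of this cone, with no larger orders and one more linear inequality. Proposition 4 applies to it. □

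Three is the largest number of indices for which the size is finite on the box. This is essentially the theorem of Bodirsky et al. (2022), and we record the short derivation.

**Corollary 2.** *For $I(p,n)$ with $p\ge4$ and $\Xi=\Xi^{box}$, the set $Y$ has no reformulation.*

*Proof.* The dehomogenized Horn form $H=Q-2L_+-2\tau_4L_-+(1+\tau_4)^2$ is admissible by (7). Suppose that $Y$ has a reformulation. Fixing $\zeta$ and $\tau_5,\dots,\tau_p$ in (6) gives $H=\|\sum_\alpha\tau^\alpha u_\alpha\|^2$. As in Lemma 5, only exponents with $\alpha\ge0$ and $|\alpha|\le1$ occur.

Setting $\tau_4=0$ gives $H_+$, so $\|u_1+u_3\|=2$. The terms with $|\alpha|=1$ represent the quadratic part of $H$, which equals $H_-$ at $\tau_4=1$. Hence $u_1+u_3=0$, a contradiction. □

## 6. Concluding remarks

With a common price, the outsourcing cost needs only one LMI of order two beyond a robust linear constraint. With an ellipsoid, the S-lemma gives a compact reformulation for any number of indices. Neither property extends to three indices over a box or a budgeted set. On our instances the most violated scenario is still found in polynomial time, but on the box no exact semidefinite reformulation improves on vertex enumeration by more than a constant factor.

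The proof uses cost functions whose coefficients have very different magnitudes, and it does not rule out compact approximate formulations. It gives no lower bound for one or two indices, nor for static routing with a separate demand factor for each commodity. For the intersection of a box and a ball we have only a lower bound, and it would be interesting to know whether a finite reformulation exists there.
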